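# Valid post-selection inference without normality, equal variances or a variance estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PoSI intervals of Berk, Brown, Buja, Zhang and Zhao are valid in finite samples after arbitrary variable selection, even when every candidate model is wrong. Their guarantee requires normal errors, equal variances and an independent chi-square estimate of the variance. We remove all three requirements and keep the guarantee for every sample size, design matrix and mean vector. It suffices that the errors be independent, symmetric and unimodal. They need no moments, and dependence within clusters is allowed. The width is computed from the cross-fitted residuals of an arbitrary prediction method. In the normal linear model the new intervals are asymptotically no wider than the PoSI intervals with known variance, provided the largest leverage tends to zero. There is no restriction on the number of submodels. We also find the sharp condition on a class of symmetric error laws for finite valid intervals to exist, and the first-order cost of signal that has not been fitted.

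## 1. Introduction: The assumptions behind the PoSI guarantee.

An analyst who chooses predictors after looking at the response cannot rely on the usual confidence intervals. Berk et al. (2013) repair them by asking for simultaneous coverage of all coefficients in all submodels. Their Theorem 4.1 holds in finite samples, for every selection procedure, and with no assumption on the mean of the response.

That theorem is much more demanding about the errors. They must be normal with a common variance, and a chi-square estimate of this variance must be available. The last requirement is hard to reconcile with an arbitrary mean, since the usual source of such an estimate is a model known to be correct; see Leeb, Pötscher and Ewald (2015). Normality also matters more here than in classical regression, because a maximum over exponentially many statistics is sensitive to the tails of the errors.

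The obvious remedy is to learn the error distribution from residuals. The difficulty is that a residual is an error plus an unknown bias. When the mean is arbitrary and each observation has its own error law, the bias may cancel the error. We show that such cancellation is limited. Symmetry of the errors bounds its total effect in terms of the largest single bias, and unimodality bounds that bias in terms of the largest residual. The results are as follows:

- The finite-sample PoSI guarantee holds without any of the three assumptions, for an explicit data-driven multiplier (Theorem 3.1).
- A class of symmetric error laws admits finite valid intervals if its laws cannot concentrate mass $\alpha$ near a nonzero point. It admits none if they can concentrate more (Proposition 3.1).
- In the normal linear model the multiplier loses nothing to first order against the design-specific PoSI constant. The only asymptotic condition is that of Huber (1973), vanishing maximal leverage, and it cannot be dropped (Corollary 4.1 and Proposition 4.1).
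- With unequal variances, nonnormal errors or unfitted signal, the width is first-order optimal under the conditions of Theorem 4.2, which allow $p>n$.

The closest earlier work is that of Bachoc, Preinerstorfer and Steinberger (2020). They remove the same three assumptions and do not need symmetry. Their guarantee is asymptotic, with a fixed number of models. Where variances can only be overestimated, their general construction replaces the PoSI constant by an upper bound over all correlation matrices. Kuchibhotla et al. (2020) obtain asymptotic confidence regions in growing dimension by the multiplier bootstrap. Gaussian approximations such as that of Chernozhukov, Chetverikov and Kato (2013), if applied to the coefficients of all submodels, limit $p$ to a fractional power of $n$.

Finite-sample regions based on random signs are due to Arlot, Blanchard and Roquain (2010) and Zinovev (2026) for observations with a common mean, and to Csáji, Campi and Weyer (2015) for a correct linear model. We use the same randomization principle with no model for the mean. Lemma 3.2 below adapts the idea behind confidence intervals from a single observation [Blachman and Machol (1987), Edelman (1990)]. Romano and Wolf (2000) and Derumigny, Girard and Guyonvarch (2025) combine finite-sample validity with asymptotic efficiency, under known bounds on the support or on moments.

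Section 2 sets out the framework. Section 3 constructs the intervals and proves their validity, Section 4 studies their width, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2. Targets, errors and residuals.

### 2.1. Submodel coefficients and the PoSI seminorm.

We observe $Y=\mu+\varepsilon\in\mathbb R^n$, where $\mu$ is fixed and unrestricted. The fixed $n\times p$ design matrix $X$ has rank $d\ge1$, and $p>n$ is allowed. Let $\mathcal M$ be a prespecified family of submodels $M\subset\{1,\dots,p\}$ of full column rank. For $j\in M$, let $X_{j\cdot M}$ be the residual of column $j$ on the other columns in $M$. As in Berk et al. (2013), the estimates and their targets are

$$
\hat\beta_{j\cdot M}=\frac{X_{j\cdot M}^TY}{\|X_{j\cdot M}\|^2},\qquad
\beta_{j\cdot M}=\frac{X_{j\cdot M}^T\mu}{\|X_{j\cdot M}\|^2}.
$$

Define the seminorm

$$
N(x)=\max_{j\in M\in\mathcal M}\frac{|X_{j\cdot M}^Tx|}{\|X_{j\cdot M}\|}\le\|x\|.
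$$

For any statistic $\tilde K=\tilde K(Y)\in[0,\infty]$, the intervals

$$
\mathrm{CI}_{j\cdot M}(\tilde K)=\bigl[\hat\beta_{j\cdot M}\pm\tilde K/\|X_{j\cdot M}\|\bigr]
$$

all cover their targets exactly when $N(\varepsilon)\le\tilde K$. We call the multiplier $\tilde K$ *valid* for a class of error laws if this event has probability at least $1-\alpha$ for every $\mu$ and every law in the class.

Throughout, $Z$ is a standard normal vector. We write $K=K(X,\mathcal M,\alpha)$ for the $1-\alpha$ quantile of $N(Z)$. This is the PoSI constant for known variance, and $\sigma K$ is the smallest constant multiplier that is valid for $\varepsilon=\sigma Z$.

### 2.2. Assumptions on the errors.

The observations are partitioned into known clusters $g=1,\dots,G$. The basic case has one observation per cluster. For $x\in\mathbb R^n$, let $x_g$ agree with $x$ on cluster $g$ and vanish elsewhere. For $s\in\{-1,1\}^G$ put $s\circ x=\sum_gs_gx_g$. When $s$ is random, it is uniform and independent of everything else.

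Fix a function $\omega:(0,1)\to[0,1]$. We assume:

**(A1)** *Symmetry.* For each $s$, the vectors $s\circ\varepsilon$ and $\varepsilon$ have the same law.

**(A2)** *Limited concentration away from zero.* For each $g$, the conditional law of $\varepsilon_g$ given the errors in the other clusters almost surely satisfies

$$
P\bigl[\,|v^T\varepsilon_g-a|\le\delta|a|\,\bigr]\le\omega(\delta)
\qquad\text{for all }v\in\mathbb R^n,\ a\ne0,\ \delta\in(0,1).
$$

Neither assumption involves a scale or a moment. If $Y$ has no expectation, $\mu$ is its center of symmetry.

A symmetric unimodal law on the line is a mixture of uniform laws on intervals $[-R,R]$. Each of these gives $[a(1-\delta),a(1+\delta)]$ mass at most $\delta/(1+\delta)$ when $a>0$. Hence (A1) and (A2) hold with $\omega(\delta)=\delta$ in the following cases:

1. The errors are independent, each with its own symmetric unimodal law. Examples are the normal, uniform, Laplace, Student and Cauchy laws.
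2. The clusters are independent and centered normal, with arbitrary covariance matrices. This includes normal mixed models whose random effects are nested in the clusters.
3. Case 1 or 2 holds conditionally on a latent variable, such as a vector of dependent random variances.

### 2.3. Cross-fitted residuals.

Partition the clusters into $B\ge1$ folds without using $Y$. A *cross-fitted predictor* $\hat\mu$ is any statistic whose coordinates in each fold depend only on the responses outside that fold; the term is from Chernozhukov et al. (2018). It may use any covariates and any algorithm. For $B=1$ it is a fixed vector. The residuals and the prediction errors are

$$
r=Y-\hat\mu=\varepsilon+\Delta,\qquad \Delta=\mu-\hat\mu .
$$

The accuracy of $\hat\mu$ will affect the width of the intervals but not their validity.

## 3. Universally valid intervals from residuals.

### 3.1. Sign-flip envelopes.

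**Definition.** A *level-$\gamma$ envelope* is a seminorm $Q$ on $\mathbb R^n$ such that, for every $x$,

$$
Q(s\circ x)=Q(x)\ \text{ for all }s,\qquad P_s\bigl[N(s\circ x)>Q(x)\bigr]\le\gamma .
$$

The main example is the average of the upper $\gamma$-tail of the sign-flip distribution, known as its conditional value-at-risk [Rockafellar and Uryasev (2000)]:

$$
Q_\gamma(x)=\max\bigl\{E_s[f(s)N(s\circ x)]:\ 0\le f\le1/\gamma,\ E_sf=1\bigr\}. \tag{3.1}
$$

This is a maximum of seminorms, and it is sign invariant. If the event $N(s\circ x)>Q_\gamma(x)$ had probability above $\gamma$, its normalized indicator would be an admissible $f$ giving a value above the maximum. So $Q_\gamma$ is a level-$\gamma$ envelope.

For any envelope, (A1) gives

$$
P[N(\varepsilon)>Q(\varepsilon)]=P[N(s\circ\varepsilon)>Q(\varepsilon)]\le\gamma. \tag{3.2}
$$

It remains to bound the unobserved $Q(\varepsilon)$ in terms of $r$. The bound involves the largest contribution of a single cluster,

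$$
\rho(x)=\max_gQ(x_g).
$$

For $Q=Q_\gamma$ this equals $\max_gN(x_g)$.

### 3.2. How much can the residuals conceal?

**Lemma 3.1** (Cancellation bound). *Assume (A1). Let $\beta\in(0,1)$ and $\lambda=4B\log(\sqrt2/\beta)$. For every envelope and every cross-fitted predictor, with probability at least $1-\beta$,*

$$
\sqrt{Q(\varepsilon)}\le\sqrt{Q(r)}+\sqrt{\lambda\rho(\Delta)} .
$$

*Proof.* By (A1) we may write $\varepsilon=s\circ e$, where $e$ has the law of $\varepsilon$ and $s$ is independent of $e$. Condition on $e$. By the Hahn–Banach theorem there is a vector $v$ with $v^Te=Q(e)$ and $|v^Tx|\le Q(x)$ for all $x$. Put $c_g=v^T\Delta_g$. Sign invariance gives

$$
Q(r)=Q(e+s\circ\Delta)\ge Q(\varepsilon)+\sum_gs_gc_g. \tag{3.3}
$$

We have $|c_g|\le\rho(\Delta)$. Also $\sum_g|c_g|=v^T(s'\circ\Delta)\le Q(\Delta)$ for suitable signs $s'$. Therefore

$$
\sum_gc_g^2\le\rho(\Delta)Q(\Delta). \tag{3.4}
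$$

For fold $F_k$ define

$$
W_k=\sum_{g\in F_k}s_gc_g\Big/\Bigl(\sum_{g\in F_k}c_g^2\Bigr)^{1/2},
$$

with $0/0=0$. The numbers $c_g$, $g\in F_k$, depend only on the signs outside $F_k$. Conditioning on those signs shows that $Ee^{tW_k}\le e^{t^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/2)$ gives $Ee^{W_k^2/4}\le\sqrt2$. Whatever the dependence between folds, convexity yields

$$
E\exp\Bigl(\frac1{4B}\sum_kW_k^2\Bigr)\le\sqrt2 .
$$

So $\sum_kW_k^2\le\lambda$ with probability at least $1-\beta$. On this event the Cauchy–Schwarz inequality and (3.4) give

$$
\Bigl(\sum_gs_gc_g\Bigr)^2\le R\,Q(\Delta),\qquad R=\lambda\rho(\Delta).
$$

Let $D=Q(\varepsilon)-Q(r)$, and suppose $D>0$, since otherwise there is nothing to prove. We have $Q(\Delta)\le Q(r)+Q(\varepsilon)=2Q(r)+D$. Thus (3.3) implies $D^2\le R(2Q(r)+D)$. It follows that $D\le R+\sqrt{2RQ(r)}$, and hence $Q(\varepsilon)\le(\sqrt{Q(r)}+\sqrt R)^2$. ∎

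Neither the dimension nor the number of submodels appears in this bound. The only unknown on its right side is $\rho(\Delta)$.

**Lemma 3.2** (Largest bias bound). *Assume (A2). With probability at least $1-B\omega(\delta)$ we have $\rho(\Delta)\le\rho(r)/\delta$.*

*Proof.* Fix a fold and condition on the errors outside it. This fixes $\Delta$ on the fold. Let $g$ be the first cluster in the fold that maximizes $Q(\Delta_g)$, and let $a=Q(\Delta_g)$. Choose $v$ with $v^T\Delta_g=a$ and $|v^Tx|\le Q(x)$ for all $x$. Then

$$
\rho(r)\ge Q(\varepsilon_g+\Delta_g)\ge|v^T\varepsilon_g+a| .
$$

By (A2), the right side is below $\delta a$ with conditional probability at most $\omega(\delta)$. This is trivially true for $a=0$. A union bound over the folds completes the proof. ∎

### 3.3. The coverage guarantee.

Combining (3.2) with the two lemmas gives the main result.

**Theorem 3.1.** *Assume (A1) and (A2). Choose $\gamma,\beta,\delta\in(0,1)$ with $\gamma+\beta+B\omega(\delta)\le\alpha$. Let $Q$ be a level-$\gamma$ envelope, and let $r$ be the residual vector of any cross-fitted predictor. Define*

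$$
\hat K=\Bigl(\sqrt{Q(r)}+\sqrt{\Lambda\rho(r)}\Bigr)^2,\qquad
\Lambda=\frac{4B}{\delta}\log\frac{\sqrt2}{\beta}. \tag{3.5}
$$

*Then $P[N(\varepsilon)\le\hat K]\ge1-\alpha$ for all $n$, $p$, $X$, $\mathcal M$ and $\mu$.*

The reduction of Berk et al. (2013) now applies unchanged, since intervals that cover in all submodels cover in the selected one.

**Corollary 3.1.** *For every selection procedure $\hat M:\mathbb R^n\to\mathcal M$,*

$$
P\bigl[\beta_{j\cdot\hat M}\in\mathrm{CI}_{j\cdot\hat M}(\hat K)\ \text{ for all }j\in\hat M\bigr]\ge1-\alpha .
$$

Three remarks are in order:

- Selection and estimation use all of the data. The folds serve only to compute $\hat K$.
- The proof uses only that $N$ is a seminorm. It therefore also covers prespecified weights on the coefficients, and predictions from the selected model.
- If a bound on $\rho(\Delta)$ is known, for example because the range of $\mu$ is known, Lemma 3.1 suffices and (A2) is not needed.

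### 3.4. Which error laws permit such a guarantee?

Let $\mathcal F$ be a class of symmetric laws on the line that is closed under rescaling and contains the normal law. Define

$$
\omega_{\mathcal F}(\delta)=\sup_{F\in\mathcal F}F([1-\delta,1+\delta]),\qquad
\omega_0=\lim_{\delta\downarrow0}\omega_{\mathcal F}(\delta).
$$

Independent errors with laws in $\mathcal F$ satisfy (A2) with $\omega=\omega_{\mathcal F}$.

**Proposition 3.1.** *For every design the following hold.*

1. *If $\omega_0<\alpha$, some everywhere finite multiplier is valid for independent errors with laws in $\mathcal F$.*
2. *If $\omega_0>\alpha$, every multiplier valid for these errors is infinite with probability at least $1-\alpha/\omega_0$ when $Y\sim\mathcal N(0,I)$.*
3. *Every multiplier valid for all independent unimodal errors with mean zero is infinite with probability at least $1-\alpha$ when $Y\sim\mathcal N(0,I)$.*

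The proof is in Appendix A.1. Part 3 is the familiar argument of Bahadur and Savage (1956). By parts 1 and 2, finite valid intervals exist at every level if and only if $\omega_{\mathcal F}(\delta)\to0$. The class of all symmetric laws has $\omega_0=1/2$. So at conventional levels neither symmetry nor unimodality is sufficient alone.

## 4. Examples and asymptotic results on width.

In this section each cluster is a single observation.

### 4.1. Example 1: Recovering the PoSI constant.

The original intervals are usually computed with a variance estimate from a linear space $V\supset\operatorname{span}(X)$ that is assumed to contain $\mu$. We compare widths in this setting. Let $h$ be the largest diagonal entry of the orthogonal projection onto $V$. Assume that $\mathcal M$ contains a nested sequence of submodels of sizes $1,\dots,d$, as the family of all full-rank submodels does.

**Theorem 4.1.** *For all $\alpha,\bar h\in(0,1)$ and $\eta>0$ there is a constant $C=C(\alpha,\eta,\bar h)$ with the following property. Suppose $h\le\bar h$, and let $\hat\mu$ be the cross-fitted least squares fit in $V$. The folds, the envelope and $\gamma,\beta,\delta$ can be chosen, without using $Y$, so that Theorem 3.1 applies with $\omega(\delta)=\delta$ and*

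$$
E\hat K\le\sigma\left[\frac{1+\eta}{1-h}\,K(X,\mathcal M,\alpha)+C\sqrt{h\log(1+d/h)}\right] \tag{4.1}
$$

*whenever $Y\sim\mathcal N(\mu,\sigma^2I)$ with $\mu\in V$.*

The proof is in Appendix A.2. It takes the folds from the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (2015). This keeps the number of folds independent of the dimension.

The nested sequence supplies $d$ orthogonal adjusted predictors, so $K\ge c_\alpha\sqrt{\log(1+d)}$ for some $c_\alpha>0$. Also $\log(1+d/h)\le\log(1+d)+\log(1+1/h)$. The last term of (4.1) is therefore $o(K)$ as $h\to0$, uniformly in $d$. Letting $\eta$ decrease slowly gives the following.

**Corollary 4.1.** *Along any sequence of such problems with $h\to0$, there are multipliers $\hat K$ that are valid in finite samples for all means and all independent symmetric unimodal errors, and that satisfy*

$$
\limsup\frac{E\hat K}{\sigma K(X,\mathcal M,\alpha)}\le1
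$$

*when $Y\sim\mathcal N(\mu,\sigma^2I)$ with $\mu\in V$.*

If $V=\operatorname{span}(X)$ and the leverages are of order $p/n$, this covers all $2^p$ submodels whenever $p=o(n)$. It applies whether $K$ is bounded, of order $\sqrt{\log p}$ or of order $\sqrt p$. When $h<1$ is fixed and $K/\sqrt{\log(1+d)}\to\infty$, (4.1) still bounds the asymptotic loss by the factor $1/(1-h)$.

### 4.2. Example 2: One-way layouts.

Let the columns of $X$ be the indicators of $p$ groups of size $k\ge2$, and allow all submodels. Then $h=1/k$ for $V=\operatorname{span}(X)$, and $K\sim\sqrt{2\log p}$.

Vanishing leverage does not protect the original intervals against nonnormality. With Laplace errors of unit variance, a group sum exceeds $\frac12\log p$ with probability at least $\frac14p^{-1/\sqrt2}$. So $N(\varepsilon)\ge(\log p)/(2\sqrt k)$ with probability tending to one. If $k\to\infty$ and $k=o(\log p)$, the simultaneous coverage of the multiplier $K$ tends to zero although $h\to0$.

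The same designs show that the condition $h\to0$ in Corollary 4.1 cannot be replaced by any fixed bound on $h$.

**Proposition 4.1.** *For each $k\ge2$ and $A\ge1$ there is $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Suppose $\tilde K$ is a function of the least squares residuals and is valid for independent normal errors with unequal variances. Then, under $Y\sim\mathcal N(0,I)$,*

$$
\liminf_{p\to\infty}P[\tilde K\ge AK]\ge1/2 .
$$

The proof is in Appendix A.3.

### 4.3. Nonnormal errors and unfitted signal.

We now allow any predictor and any family $\mathcal M$, and consider a sequence of problems. Let $b\in\mathbb R^n$ be a fixed vector, representing the part of the mean that the predictor misses. Define

$$
t=E\,N(\varepsilon+s\circ b),\qquad \nu=\max_iN(e_i)\le1,
$$

where $e_i$ is the $i$th coordinate vector.

Assume that the errors are independent and symmetric. Assume also that for a fixed $A$, all $i$ and all Lipschitz $f$,

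$$
\operatorname{Var}f(\varepsilon_i)\le A^2Ef'(\varepsilon_i)^2,\qquad E|\varepsilon_i|\ge1/A,\qquad|b_i|\le A. \tag{4.2}
$$

The first two conditions hold for normal, uniform, Laplace and logistic errors whose variances are bounded above and away from zero. They are used only to evaluate the width.

**Theorem 4.2.** *Assume (4.2) and $t\to\infty$.*

1. *Use $Q=Q_\gamma$ with fixed $B,\gamma,\beta,\delta$. If $\nu\|\varepsilon\|_\infty=o_P(t)$ and $\|\mu-\hat\mu-b\|_\infty\to0$ in probability, then $\hat K/t\to1$ in probability.*
2. *If $b=0$, then $t$ is asymptotically equivalent to the $1-\alpha$ quantile of $N(\varepsilon)$.*
3. *Suppose each $\varepsilon_i+s_ib_i$ is unimodal, and let $\tilde K$ be valid for independent symmetric unimodal errors. For every $\mu_0$ and $\eta>0$ there are signs $s$ such that, when $Y=\mu_0+s\circ b+\varepsilon$,*

$$
P[\tilde K\ge(1-\eta)t]\ge1-\alpha-o(1).
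$$

The proof is in Appendix A.4. By parts 1 and 2, a uniformly consistent predictor gives the width available to someone who knows every error law. For normal errors the condition on $\nu$ holds whenever $K/\sqrt{\log n}\to\infty$, with no assumption on leverage.

Part 3 shows that the cost of unfitted signal is unavoidable in the worst case over its signs. It applies to errors $\mathcal N(0,\sigma_i^2)$ whenever $|b_i|\le\sigma_i$. In that case the density of $\varepsilon_i+s_ib_i$ is proportional to $e^{-x^2/(2\sigma_i^2)}\cosh(b_ix/\sigma_i^2)$, which decreases for $x>0$.

## 5. Summary and discussion.

Finite-sample validity after arbitrary selection, with an arbitrary mean, does not require normality, equal variances or a variance estimate. Symmetry and a scale-free bound on concentration are enough, and for symmetric errors a bound of this kind is necessary. When leverages vanish, the added protection costs nothing to first order in the normal linear model.

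Several limitations remain:

- The constant $\Lambda$ is large. It is about $8000$ for $B=2$, $\beta=0.01$ and $\delta=0.005$. The correction in (3.5) is therefore negligible only in very large samples, and practical use will need sharper constants.
- The folds in Theorem 4.1 come from an existence theorem. We have also not treated the simulation error in computing (3.1).
- All coefficients share one multiplier, up to prespecified weights. Theorem 3.1 does not cover a separate estimated standard error for each coefficient.
- The results compare $\hat K$ with $K(X,\mathcal M,\alpha)$ design by design. They do not determine the largest possible value of $K/\sqrt p$, a question raised by Berk et al. (2013).

## Appendix: Proofs

### A.1. Proof of Proposition 3.1.

For part 1, choose $\delta$ with $\omega_{\mathcal F}(\delta)<\alpha$. Apply Theorem 3.1 with $B=1$, $\hat\mu=0$ and sufficiently small $\gamma$ and $\beta$.

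For the other parts, fix $i$ with $N(e_i)>0$ and let $P_0$ denote $\mathcal N(0,I)$. In both constructions the coordinates other than $i$ have mean zero and standard normal errors.

For part 2, fix $a>0$, $\delta\in(0,1)$ and $\pi\in(\alpha,\omega_0)$. Since $\mathcal F$ is closed under rescaling, we can choose the law of $\varepsilon_i$ so that the event $H=\{|\varepsilon_i-a|\le\delta a\}$ has probability at least $\pi$. Let $\mu_i=\xi-a$, where $\xi$ is standard normal and independent of the errors.

Validity holds conditionally on $\xi$. Hence noncoverage has probability at most $\alpha/\pi$ given $H$. Given $H$, the law of $Y$ is within $\delta a$ of $P_0$ in total variation, because $Y_i=\xi+(\varepsilon_i-a)$. On $H$, coverage implies

$$
\tilde K\ge(1-\delta)aN(e_i)-N(Y-Y_ie_i).
$$

This inequality therefore has $P_0$-probability at least $1-\alpha/\pi-\delta a$. Take $\delta=a^{-2}$, let $a\to\infty$, and then let $\pi\uparrow\omega_0$.

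For part 3, fix $\pi\in(0,1)$ and give $Y_i$ the law $(1-\pi)\mathcal N(0,1)+\pi\,\mathrm{Unif}[0,2a/\pi]$. This law is unimodal with mean $a$, and the law of $Y$ is within $\pi$ of $P_0$. Consequently

$$
P_0\bigl[\tilde K\ge aN(e_i)-N(Y)\bigr]\ge1-\alpha-\pi .
$$

Let $a\to\infty$ and then $\pi\to0$. ∎

### A.2. Proof of Theorem 4.1.

We first record a consequence of (3.1). For all $x$ and all $u\in\mathbb R$,

$$
E_sN(s\circ x)\le Q_\gamma(x)\le u+\gamma^{-1}E_s\bigl(N(s\circ x)-u\bigr)_+ .
$$

Hence every random vector $y$ satisfying (A1) obeys

$$
EN(y)\le EQ_\gamma(y)\le EN(y)+\gamma^{-1}\sqrt{\operatorname{Var}N(y)} . \tag{A.1}
$$

Choose $\eta_1>0$ with $(1+\eta_1)^3\le1+\eta$. Let $z_u$ be the upper $u$ quantile of the standard normal law. Since $N$ is 1-Lipschitz, the Gaussian isoperimetric inequality gives

$$
K(X,\mathcal M,\alpha')\le K+z_{\alpha'}-z_\alpha\qquad(\alpha'<\alpha).
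$$

Also $K\ge z_{\alpha/2}>0$. We can therefore fix $\beta\in(0,\alpha/4)$, depending only on $\alpha$ and $\eta$, such that

$$
K_1+\beta\le(1+\eta_1)K,\qquad\text{where }K_1=K(X,\mathcal M,\alpha-3\beta). \tag{A.2}
$$

Put $\gamma=\alpha-2\beta$ and $\delta=\beta/B$, with $B$ chosen next. Then $\gamma+\beta+B\delta=\alpha$.

*The folds.* We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that if $\sum_iw_iw_i^T=I$ and $\|w_i\|^2\le h$ for all $i$, then for each $B$ there is a partition $F_1,\dots,F_B$ with

$$
\Bigl\|\sum_{i\in F_k}w_iw_i^T\Bigr\|\le\theta:=(B^{-1/2}+h^{1/2})^2\qquad(k=1,\dots,B).
$$

Apply it to the rows $w_i^T$ of a matrix $W$ whose columns form an orthonormal basis of $V$. Since $\theta\le h+3B^{-1/2}$, we can fix $B=B(\eta,\bar h)$ so that $\theta<1$ and $(1-\theta)^{-1}\le(1+\eta_1)/(1-h)$.

Let the subscript $k$ select the rows in $F_k$. The least squares coefficient vector computed without fold $k$ is $(I-W_k^TW_k)^{-1}(W^TY-W_k^TY_k)$. It follows that

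$$
r_k=(I-W_kW_k^T)^{-1}\bigl((I-WW^T)Y\bigr)_k .
$$

For $\mu\in V$, the vector $r$ is thus centered normal with covariance at most $\sigma^2(1-\theta)^{-2}I$. Add an independent normal vector to reach this covariance and apply Jensen's inequality. This gives $Ef(r)\le\sigma(1-\theta)^{-1}Ef(Z)$ for every seminorm $f$.

Both $Q$ and $\rho$ are seminorms, and $(\sqrt x+\sqrt y)^2\le(1+\eta_1)x+(1+\eta_1^{-1})y$. Therefore

$$
E\hat K\le\frac{\sigma(1+\eta_1)}{1-h}\Bigl[(1+\eta_1)EQ(Z)+(1+\eta_1^{-1})\Lambda\,E\rho(Z)\Bigr]. \tag{A.3}
$$

*The largest contribution.* Let $u_i^T$ be the rows of an orthonormal basis matrix $U$ of $\operatorname{span}(X)$. Put $h_i=\|u_i\|^2$, so that $h_i\le h$ and $\sum_ih_i=d$. Define $\rho_0(x)=\max_i\sqrt{h_i}\,|x_i|$. We have

$$
Ee^{h_iZ_i^2/(4h)}=\Bigl(1-\frac{h_i}{2h}\Bigr)^{-1/2}\le1+\frac{h_i}{h}.
$$

For $a_i\ge0$ we have $e^{\max_ia_i}\le1+\sum_i(e^{a_i}-1)$. Hence $Ee^{\rho_0(Z)^2/(4h)}\le1+d/h$, and Jensen's inequality gives

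$$
E\rho_0(Z)\le2\zeta,\qquad\zeta:=\sqrt{h\log(1+d/h)} . \tag{A.4}
$$

By (A.3), it now suffices to find a level-$\gamma$ envelope with

$$
EQ(Z)\le(1+\eta_1)K+C_1\zeta,\qquad E\rho(Z)\le C_1\zeta, \tag{A.5}
$$

where $C_1$ depends only on $\alpha$ and $\eta$.

*Large rank.* The Gaussian Poincaré inequality gives $\operatorname{Var}N(Z)\le1$. By Chebyshev's inequality, $EN(Z)\le K+(1-\alpha)^{-1/2}$. Since $\gamma>\alpha/2$, (A.1) gives

$$
EQ_\gamma(Z)\le K+(1-\alpha)^{-1/2}+2/\alpha .
$$

Because $K\ge c_\alpha\sqrt{\log(1+d)}$, this is at most $(1+\eta_1)K$ for all $d>d_0(\alpha,\eta)$. Moreover $N(e_i)\le\sqrt{h_i}$, so $\rho\le\rho_0$. Thus $Q_\gamma$ satisfies (A.5) when $d>d_0$.

*Bounded rank.* For $d\le d_0$, put $S(x)=\sum_ix_i^2u_iu_i^T$ and

$$
Q(x)=(K_1+\beta)\|S(x)\|^{1/2}+L\rho_0(x).
$$

This is a sign-invariant seminorm. We claim that it is a level-$\gamma$ envelope for a suitable $L=L(\alpha,\eta)$.

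Write $N(x)=N_0(U^Tx)$, where $N_0$ is a 1-Lipschitz seminorm on $\mathbb R^d$. Then $N(s\circ x)=N_0(T)$ with $T=\sum_is_ix_iu_i$. The case $S(x)=0$ is trivial, so normalize to $\|S(x)\|=1$.

Mollify the indicator of $\{N_0\ge K_1+\beta/2\}$ at radius $\beta/3$. The resulting function $\varphi$ takes values in $[0,1]$, vanishes on $\{N_0\le K_1\}$ and equals one on $\{N_0\ge K_1+\beta\}$. Its third derivatives are bounded in terms of $d_0$ and $\beta$ alone. Replace the signs by normal variables one at a time, as in Lindeberg's method. For some $C_2=C_2(d_0,\beta)$ this gives

$$
P_s[N_0(T)>K_1+\beta]\le P\Bigl[N_0\Bigl(\sum_iZ_ix_iu_i\Bigr)>K_1\Bigr]+C_2\sum_i\|x_iu_i\|^3 .
$$

The normal vector on the right has covariance $S(x)\preceq I$. By Anderson's inequality the probability on the right is at most $\alpha-3\beta$. The last sum is at most $\rho_0(x)\operatorname{tr}S(x)\le d_0\rho_0(x)$. So the envelope property holds if $\rho_0(x)\le\beta/(C_2d_0)$.

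Take $L=(C_2d_0/\beta)\sqrt{d_0/\gamma}$. If $\rho_0(x)>\beta/(C_2d_0)$, then $Q(x)\ge\sqrt{d_0/\gamma}$. Since $N_0(T)\le\|T\|$ and $E\|T\|^2\le d_0$, Markov's inequality gives the envelope property in this case too.

It remains to check (A.5). We have $E\|S(Z)-I\|_F^2=2\sum_ih_i^2\le2d_0h$. Hence

$$
E\|S(Z)\|^{1/2}\le1+\sqrt{2d_0h}.
$$

Also $\rho=(K_1+\beta+L)\rho_0$ and $\sqrt h\le\zeta/\sqrt{\log2}$. Finally $K_1\le\sqrt{4d_0/\alpha}$ by Markov's inequality. Together with (A.2) and (A.4), these bounds give (A.5). ∎

### A.3. Proof of Proposition 4.1.

Take $\mu=0$. Within group $j$, use orthonormal coordinates consisting of the normalized sum $T_j$ and a residual vector $R_j\in\mathbb R^{k-1}$. Then $N(Y)=\max_j|T_j|$, and $\tilde K$ is a function of $R=(R_1,\dots,R_p)$.

Let $\tau=\sqrt{\log p}\ge1$. Start with standard normal errors, choose a group $J$ uniformly at random, and multiply its errors by $\tau$. The event

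$$
H=\{\|R_J\|\le\tau,\ |T_J|\ge2A\tau\}
$$

has probability $\pi=\pi_1P[|Z_1|\ge2A]$, where $\pi_1=P[\chi^2_{k-1}\le1]$. This does not depend on $p$. Validity holds conditionally on $J$, so

$$
P[\tilde K\ge2A\tau\mid H]\ge1-\alpha/\pi .
$$

Given $H$, the law of $R$ has density $p^{-1}\sum_jf(R_j)$ with respect to the standard normal law. Here $f$ is the likelihood ratio of $\mathcal N(0,\tau^2I_{k-1})$ conditioned on the ball of radius $\tau$. Under the standard normal law $Ef=1$, and $f\le e^{\tau^2/2}/\pi_1=\sqrt p/\pi_1$. The density therefore has variance at most $1/(\pi_1\sqrt p)$, so the total variation distance between the two laws of $R$ tends to zero.

Since $K\le2\tau$ for large $p$, the claim follows with $\alpha_0=\pi/2$. ∎

### A.4. Proof of Theorem 4.2.

Let $y=\varepsilon+s\circ b$. The Poincaré inequality in (4.2) tensorizes, so $\operatorname{Var}(N(y)\mid s)\le A^2$. The function $\psi(s)=E[N(y)\mid s]$ extends to a convex $A$-Lipschitz function on $\mathbb R^n$. Flipping $s_i$ lowers it by at most $2|\partial_i\psi(s)|$, where $\partial\psi(s)$ is a subgradient. The Efron–Stein inequality then gives $\operatorname{Var}\psi(s)\le4A^2$. Thus

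$$
\operatorname{Var}N(y)\le5A^2 . \tag{A.6}
$$

Part 2 follows from (A.6) and Chebyshev's inequality.

For part 1, write $Q=Q_\gamma$. By symmetry and sign invariance, $Q(\varepsilon+b)$ has the law of $Q(y)$. By (A.1) and (A.6) its mean is $t+O(1)$. Its variance is at most $A^2$, because $Q$ is 1-Lipschitz. So $Q(\varepsilon+b)=t+O_P(1)$.

A sign-invariant seminorm is nondecreasing in the absolute value of each coordinate. With $\mathbf 1=(1,\dots,1)^T$, two applications of Jensen's inequality give

$$
Q(\mathbf 1)\le A\,Q\bigl((E|\varepsilon_i|)_i\bigr)\le A\,EQ(\varepsilon)\le A\,EQ(y)=O(t).
$$

It follows that

$$
|Q(r)-Q(\varepsilon+b)|\le\|\Delta-b\|_\infty\,Q(\mathbf 1)=o_P(t).
$$

Finally, $\rho(r)\le\nu\|\varepsilon\|_\infty+\|\Delta\|_\infty=o_P(t)$. Substituting in (3.5) proves part 1.

For part 3, the vector $\mu_0+y$ has center $\mu_0$ and independent symmetric unimodal errors. Validity and (A.6) give

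$$
P\bigl[\tilde K(\mu_0+y)\ge(1-\eta)t\bigr]\ge1-\alpha-\frac{5A^2}{\eta^2t^2}.
$$

The left side is an average over $s$, so the same bound holds for at least one fixed $s$. ∎
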